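# Exact Limits of Overparameterized Architecture Search in the Rank-One Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oymak, Li and Soltanolkotabi (ICML 2021) model architecture search with shared weights as learning a rank-one $h\times p$ matrix from Gaussian measurements. Here $h$ counts hyperparameters and $p$ counts weights. They show that a spectral method with a train-validation split finds the architecture from $N\gtrsim\sqrt{hp}$ samples, even when every architecture interpolates the data. We determine exactly how far this guarantee can be improved. For noise level $\sigma\ge0$, we prove the following.

- No method finds an architecture correlated with the true one below the threshold $N=(1+\sigma^2)\sqrt{hp}$. The bound is non-asymptotic and its constant is sharp.
- Above the threshold, we determine the best possible correlation and test risk, proving a replica prediction from 2016. We also determine the best correlation when $h\ll N\ll p$, where one spectral step on the pooled data is optimal.
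- The optimum needs no validation set. Minimizing the training loss jointly over the architecture and norm-constrained weights is asymptotically exactly optimal, although the problem is nonconvex. A polynomial-time iteration comes arbitrarily close to the same performance.

## 1 Introduction

Architecture search usually fits weights on one part of the data and chooses the architecture on another. One reason is overparameterization: if all architectures reach zero training loss, that loss cannot rank them.

Oymak, Li and Soltanolkotabi [1] developed generalization guarantees for this setting. Their algorithmic result concerns a predictor $\alpha^TX\theta$, in which the architecture $\alpha\in\mathbb R^h$ mixes $h$ Gaussian feature maps that share the weights $\theta\in\mathbb R^p$. With $N$ samples in total, the regime of interest is

$$\boxed{\,p\ \ge\ N\ \ge\ h\,}$$

They estimate $\alpha$ spectrally from $n=N/2$ validation samples and fit $\theta$ on the other $n$. For noiseless labels and small $hp/n^2$, their Theorem 5 bounds the limiting squared correlation and risk by

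$$\rho^2\ge1-\frac{64hp}{n^2},\qquad \mathcal L\le1-\frac np+\frac{200\,h/n}{1-n/p}.\tag{1.1}$$

This requires $\sqrt{hp}$ samples to learn only $h$ hyperparameters. Their experiments indicate that the spectral estimator needs this many, but they give no lower bound for other methods. We therefore ask:

> *What are the best architecture and the best test risk obtainable from $N$ samples, and does an optimal method need to split the data?*

Our contributions are as follows.

- **A sharp threshold (Section 3).** The condition $hp\lesssim N^2$ is necessary for every estimator, however it uses the data and however long it runs.
- **Exact lower bounds (Section 4).** We replace both inequalities in (1.1) by exact limits. These hold even if an oracle picks the best of $e^{o(N)}$ trained models. The limiting curve in the proportional regime was predicted by the replica method in [2]. To our knowledge it had not been proved.
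- **Optimal methods without a split (Section 5).** We show that an iterated spectral method and single-level empirical risk minimization (ERM) attain the limits. Thus a suitable norm constraint turns the training loss into an optimal criterion for choosing the architecture.

## 2 Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Limits of random variables are in probability. As in [1, Section 6 and Appendix F], the data are

$$y_i=\alpha_\star^TX_i\theta_\star+\sigma z_i,\qquad i=1,\dots,N.$$

Here $\alpha_\star\in\mathbb R^h$ and $\theta_\star\in\mathbb R^p$ are unit vectors. The entries of $X_i\in\mathbb R^{h\times p}$ and the $z_i$ are i.i.d. $\mathcal N(0,1)$, and $\sigma\ge0$ is fixed and known. Set

$$M_\star=\alpha_\star\theta_\star^T,\qquad\omega=\frac1{1+\sigma^2},\qquad\mathcal X(M)=(\langle X_i,M\rangle)_{i\le N},\qquad\mathcal X^*(r)=\sum_ir_iX_i.$$

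An estimator is any measurable function of the data. We evaluate a unit vector $\hat\alpha$ and a matrix $\hat M$ by

$$\rho^2(\hat\alpha)=\langle\hat\alpha,\alpha_\star\rangle^2,\qquad\mathcal L(\hat M)=\|\hat M-M_\star\|^2.$$

The latter is the excess squared test loss of $X\mapsto\langle X,\hat M\rangle$. We allow $\hat M$ to have any rank. Lower bounds on $\mathcal L$ also cover nonlinear predictors, since projecting a predictor onto linear functions cannot increase its risk.

In lower bounds, $\alpha_\star$ and $\theta_\star$ are independent and uniform on their spheres. Upper bounds hold for every fixed pair. Matching bounds are therefore minimax statements.

**Assumption 1 (Proportional regime).** As $N\to\infty$, $h/N\to\bar h\in(0,\infty)$ and $p/N\to\bar p\in(0,\infty)$. If $\sigma=0$, then $\bar h+\bar p>1$.

The last condition is automatic when $p\ge N$.

**Definition 1 (Optimal curve).** Let $q_c=\sqrt{\bar h\bar p}$. For $q>0$, define

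$$a(q)=\frac{(q^2-q_c^2)_+}{q(q+\bar h)},\qquad b(q)=\frac{(q^2-q_c^2)_+}{q(q+\bar p)},\qquad m=ab,\qquad\beta=\bar ha+\bar pb,$$

and $\Psi(q)=q\,(\sigma^2+1-m(q))$. Let $q_\star$ solve $\Psi(q_\star)=1$, and write $a_\star,b_\star,m_\star,\beta_\star$ for the values at $q_\star$.

Lemma 2 shows that $q_\star$ exists and is unique. We have $a_\star>0$ exactly when $q_c<\omega$, which we call being *above the threshold*.

## 3 A Sharp Threshold for Finding the Architecture

Our first result places no restriction on the relative sizes of $h$ and $p$.

**Theorem 1 (Necessity of $hp\lesssim N^2$).** Let $h,p\ge2$ and suppose that

$$\kappa:=\frac{N}{(1+\sigma^2)\sqrt{(h-1)(p-1)}}<1.$$

Then every estimator obeys

$$\mathbb E\rho^2(\hat\alpha)\le\sqrt{\frac{2}{(h-1)(1-\kappa)^3}}.$$

For fixed $\kappa<1$, the correlation vanishes as $h$ grows. For fixed $\kappa>1$, Theorems 3 and 4 give positive correlation. In particular, $N\gg h$ does not suffice to find the architecture. This is consistent with the $\tilde O(\sqrt{h/n})$ validation bound of [1]. When $h\ll N<\sqrt{hp}$, knowing the true architecture improves the risk by only $O(N/p)$, which is below the resolution of that bound.

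## 4 Exact Limits of Architecture Search

### 4.1 Proportional dimensions

We now state the main lower bound.

**Theorem 2 (Exact lower bound).** Suppose Assumption 1 holds. Let $\hat\alpha^{(j)}$ and $\hat M^{(j)}$, $j\le\ell$, be any estimators, where $\log\ell=o(N)$. For every $\varepsilon>0$, with probability tending to one,

$$\max_{j\le\ell}\rho^2(\hat\alpha^{(j)})\le a_\star+\varepsilon,\qquad\min_{j\le\ell}\mathcal L(\hat M^{(j)})\ge1-m_\star-\varepsilon.$$

Taking $\ell=1$ covers bilevel optimization, cross-validation and retraining on the $N$ samples. Larger $\ell$ shows that even unlimited extra validation data cannot help if they only select among subexponentially many candidates.

To compare with (1.1), fix $\sigma=0$ and $\bar p>1$, and let $\bar h\to0$. Then

$$a_\star=1-(\bar p-1)\bar h+O(\bar h^2),\qquad1-m_\star=\underbrace{1-\frac1{\bar p}}_{\text{known architecture}}+\underbrace{\Big(2-\frac1{\bar p}\Big)\bar h}_{\text{cost of search}}+O(\bar h^2).\tag{4.1}$$

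Hence the orders $hp/N^2$ and $h/N$ in (1.1) cannot be improved. To first order, each hyperparameter adds between $1/N$ and $2/N$ to the optimal risk. Unlike the coefficient in (1.1), this one stays bounded near the interpolation threshold.

The proof derives the lower bound from an algorithm. A predictor of the next label bounds that label's conditional entropy. Summing over sample sizes therefore bounds the entropy of all labels from above. For the algorithm of Section 5.1, this sum matches a direct lower bound. An improvement at one sample size would persist over an interval of larger sizes and make the sum too small.

### 4.2 Heavy overparameterization

When $h\ll N\ll p$, the weights are nearly unlearnable and the $o(N)$ entropy errors in the preceding argument are too large. Measuring entropy relative to a known architecture reduces them to $o(h)$.

**Theorem 3 (Optimality of one spectral step).** Suppose $h\to\infty$, $h/p\to0$ and $\omega^2N^2/(hp)\to x_0\in(0,\infty)$. Then

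$$\sup_{\hat\alpha}\mathbb E\rho^2(\hat\alpha)\longrightarrow(1-1/x_0)_+.$$

The top left singular vector of $\sum_{i\le N}y_iX_i$ attains this limit.

The experiments in [1] found that the spectral correlation is governed by $hp/n^2$. Theorem 3 shows that in this regime the same is true of the best possible correlation.

## 5 Attaining the Limits without a Train-Validation Split

### 5.1 An iterated spectral method

The following is approximate message passing with singular value shrinkage, in the style of [3, 4]. Start with $M_0=0$, $r_0=y$ and $q_0=\omega$. For $k\ge0$, set

$$\begin{aligned}(u_k,v_k)&=\text{top singular pair of }M_k+N^{-1}\mathcal X^*(r_k),\\M_{k+1}&=\sqrt{m(q_k)}\;u_kv_k^T,\\r_{k+1}&=y-\mathcal X(M_{k+1})+\beta(q_k)\,r_k,\\q_{k+1}&=1/(\sigma^2+1-m(q_k)).\end{aligned}\tag{5.1}$$

The vector $u_0$ is the spectral estimator of [1] applied to all the data.

**Theorem 4 (Efficient attainment).** Suppose Assumption 1 holds above the threshold. For every fixed $k$,

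$$\rho^2(u_k)\to a(q_k),\qquad\langle v_k,\theta_\star\rangle^2\to b(q_k),\qquad\mathcal L(M_{k+1})\to1-m(q_k).$$

Moreover, $q_k\uparrow q_\star$ as $k\to\infty$.

A number of iterations independent of $N$ thus comes within any fixed tolerance of Theorem 2. Since $q_0<q_\star$, a single step is strictly suboptimal in the proportional regime.

### 5.2 Single-level training

Consider fitting the architecture and the weights on the same samples:

$$(\hat\alpha,\hat\theta)\in\operatorname*{arg\,min}_{\|\alpha\|=1,\ \|\theta\|\le\sqrt{m_\star}}\ \frac1N\sum_{i=1}^N(y_i-\alpha^TX_i\theta)^2.\tag{ERM}$$

**Theorem 5 (Optimality of the training loss).** Suppose Assumption 1 holds above the threshold. Every solution of (ERM) obeys

$$\rho^2(\hat\alpha)\to a_\star,\qquad\mathcal L(\hat\alpha\hat\theta^T)\to1-m_\star.$$

The minimum value converges to $(1-\beta_\star)^2/q_\star>0$.

Without the constraint on $\theta$, every architecture has zero training loss when $p\ge N$. With the stated radius, ranking architectures by training loss is as good as any possible use of the data. The constraint is active even for noiseless labels. By contrast, with a known architecture and noiseless labels, minimum-norm interpolation is optimal.

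## 6 Numerical Comparison

The table evaluates the limiting formulas at $\sigma=0$, $p=2N$ and $h=N/8$. It is not a simulation. Half of the sample lies exactly at the threshold, so the two-stage method learns nothing about the architecture.

| Method | $\rho^2$ | Risk |
|---|---|---|
| Two-stage method of [1] | $0$ | $\ge1$ |
| One step of (5.1) | $0.667$ | $0.833$ |
| Two steps of (5.1) | $0.748$ | $0.768$ |
| (ERM), optimal among all estimators | $0.803$ | $0.710$ |
| Known architecture | $1$ | $0.500$ |

## 7 Related Works

**Hyperparameter tuning.** The model and the condition $hp\lesssim n^2$ come from [1]. Recent work proves pseudo-dimension upper and lower bounds for tuning structured objectives [5, 6]. Those bounds concern worst-case objectives. Ours give exact risks in a fixed statistical model.

**Matrix sensing.** The closest work is by Schülke, Schniter and Zdeborová [2], whose non-rigorous replica analysis predicts the curve in Definition 1. Romanov and Gavish [4] studied message passing with optimal singular value shrinkage. Rigorous results include the replica formula for i.i.d. signals [7], state evolution for nonseparable denoisers [8], and exact limits for structured matrices [9]. These take the sample size proportional to the number of unknown entries. Here $N/(hp)\to0$.

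**Spiked matrices.** We use the spectral limits of Benaych-Georges and Nadakuditi [10, 11]. For a directly observed noisy matrix with diverging aspect ratio, Feldman [12] obtained spectral limits and Montanari and Wu [13] obtained information-theoretic limits. Theorem 3 is a counterpart for regression data, which contain more information than the moment matrix.

**Proof techniques.** Theorem 1 follows the second-moment approach of [14, 15]. Theorem 4 uses Gaussian conditioning [16, 17]. Proving optimality by integrating an algorithm's error goes back to area theorems [18, 19], and [7] studies information increments in the sample size. Matching Gordon's inequality [20] with a message-passing iterate was used for nonconvex generalized linear models in [21]. Here the required convergence of the iterates follows from our statistical lower bound.

## 8 Conclusion and Future Directions

We determined the threshold, correlation and risk limits for the rank-one model of [1]. The orders in its guarantee are unimprovable. Its equal split doubles the sample size at which learning begins, while norm-constrained training on all the data is exactly optimal.

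Our proofs rely on isotropic Gaussian features and a spherical search space. Correlated feature maps and sparse architectures remain open. Our lower bounds apply to bilevel validation-loss minimization, but we have not computed how far that procedure is from attaining them.

## Organization of the Appendix

1. Appendix A collects auxiliary results.
2. Appendix B proves Theorem 1.
3. Appendices C, D and E prove Theorems 4, 2 and 5. Each uses the preceding ones.
4. Appendix F proves Theorem 3.

## A Auxiliary Results

**Lemma 1 (Spherical caps).** Let $s$ be a coordinate of a uniform unit vector in $\mathbb R^h$, $h\ge2$. Then $\mathbb P(s^2\ge x)\le(1-x)^{(h-1)/2}$ for $x\in[0,1]$. Equivalently, $-\frac{h-1}2\log(1-s^2)$ is stochastically dominated by a standard exponential variable.

*Proof.* The law of $s^2$ is ${\rm Beta}(\frac12,\frac{h-1}2)$. It is dominated by ${\rm Beta}(1,\frac{h-1}2)$, which has the stated tail. ∎

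For independent draws $M=\alpha\theta^T$ and $M'=\alpha'\theta'^T$ from the prior, we write

$$s=\langle\alpha,\alpha'\rangle,\quad t=\langle\theta,\theta'\rangle,\quad\xi_1=-\tfrac{h-1}2\log(1-s^2),\quad\xi_2=-\tfrac{p-1}2\log(1-t^2).$$

The variables $\xi_1,\xi_2$ are independent. For $0\le c<1$, Lemma 1 gives

$$\mathbb Ee^{c\xi_i}\le(1-c)^{-1},\qquad\mathbb E\,\xi_ie^{c\xi_i}\le(1-c)^{-2}.\tag{A.1}$$

We also use Fano's inequality in the following form. If an event has probability $P$ under the joint law of $(U,W)$ and at most $Q$ under the product of the marginals, then

$$I(U;W)\ge P\log(1/Q)-\log2.\tag{A.2}$$

**Lemma 2 (Properties of the curve).** The functions $a,b$ are continuous and nondecreasing. For $q\ge q_c$,

$$qb(1-a)=\bar ha,\qquad qa(1-b)=\bar pb,\qquad q^2(1-a)(1-b)=q_c^2,\tag{A.3}$$

$$\Psi(q)=\sigma^2q+\beta+\frac{q_c^2}q=\sigma^2q+\bar h+\bar p-\frac{q_c^2}q-\frac{(\bar p-\bar h)^2}{q+q_c^2/q+\bar h+\bar p}.\tag{A.4}$$

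The map $\Psi$ is an increasing bijection from $(0,\infty)$ to $(0,\nu_{\max})$. Here $\nu_{\max}=\infty$ if $\sigma>0$, and $\nu_{\max}=\bar h+\bar p$ if $\sigma=0$.

*Proof.* For $q\ge q_c$,

$$a=\frac{1-q_c^2/q^2}{1+\bar h/q},\qquad1-a=\frac{\bar h(q+\bar p)}{q(q+\bar h)},$$

and symmetrically for $b$. These give monotonicity and (A.3). Expanding $1-ab=b(1-a)+a(1-b)+(1-a)(1-b)$ gives the first form in (A.4), and substitution gives the second. The second form is strictly increasing because $q+q_c^2/q$ increases for $q\ge q_c$. For $q\le q_c$, we have $\Psi(q)=q/\omega$. ∎

To obtain (4.1), set $\sigma=0$. At $\bar h=0$ the solution is $q_\star=\bar p/(\bar p-1)$. There $\partial_q\Psi=q_\star^{-2}$ and $\partial_{\bar h}\Psi=2-1/\bar p$. Apply the implicit function theorem, using $1-m_\star=1/q_\star$ and the formula for $1-a$.

**Lemma 3 (Spiked matrices with dependent coefficients).** Suppose Assumption 1 holds, and fix $q>q_c$ and $k$. Let $G_0,\dots,G_k$ be independent standard Gaussian $h\times p$ matrices. Let $\gamma\in\mathbb R^{k+1}$ be a unit vector that may depend on them, and put $G_\gamma=\sum_j\gamma_jG_j$. Suppose

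$$\|Y-M_\star-(qN)^{-1/2}G_\gamma\|_{\rm op}\to0.$$

Then the top singular pair $(u,v)$ of $Y$ satisfies

$$\rho^2(u)\to a,\qquad\langle v,\theta_\star\rangle^2\to b,\qquad u^TM_\star v\to\sqrt m,$$

$$\sqrt m\,u^TG_jv=\gamma_j\beta\sqrt{N/q}+o_P(\sqrt N),$$

where $a,b,m,\beta$ are evaluated at $q$.

*Proof.* First take $\gamma$ deterministic and the error zero. By [10], the two squared correlations converge to $a$ and $b$, and

$$\|Y\|_{\rm op}\to\frac{\sqrt{(q+\bar h)(q+\bar p)}}q>\frac{\sqrt{\bar h}+\sqrt{\bar p}}{\sqrt q}=\lim\frac{\|G_\gamma\|_{\rm op}}{\sqrt{qN}}.$$

The strict inequality forces $u^TM_\star v>0$ with probability tending to one, which gives the third limit. Next, $\sqrt m\,u^TYv\to1-q_c^2/q^2=a+b-ab$. Subtracting the signal term yields

$$\sqrt m\,u^TG_\gamma v/\sqrt{qN}\to a+b-2ab=\beta/q.$$

The matrix $G_j-\gamma_jG_\gamma$ is independent of $G_\gamma$, so $u^T(G_j-\gamma_jG_\gamma)v=O_P(1)$. This gives the last claim.

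In general, apply this case to a finite $\delta$-net of the unit sphere of $\mathbb R^{k+1}$. By interlacing, the strict inequality above gives a constant gap between the first two singular values at each net point. Also $\max_j\|G_j\|_{\rm op}=O(\sqrt N)$ with probability tending to one. By Wedin's perturbation bound, $(u,v)$ is within $O(\delta)+o_P(1)$ of the pair at the nearest net point, up to a common sign. Let $\delta\to0$. ∎

## B Proof of Theorem 1

First let $\sigma>0$. Under a reference law $\mathbb Q$, let the labels be i.i.d. $\mathcal N(0,1/\omega)$ and independent of the features. Let $\Lambda_M$ be the likelihood ratio of the model with signal $M$ against $\mathbb Q$. By Mehler's formula, the ratio for one sample is

$$\sum_{j\ge0}\omega^{j/2}\,{\rm He}_j(\langle X,M\rangle)\,{\rm He}_j(\sqrt\omega\,y),$$

where ${\rm He}_j$ are the orthonormal Hermite polynomials. Since $\langle M,M'\rangle=st$, we obtain $\mathbb E_{\mathbb Q}\Lambda_M\Lambda_{M'}=(1-\omega st)^{-N}$.

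For any estimator with $\|\hat\alpha\|\le1$, Cauchy–Schwarz gives

$$\mathbb E\langle\hat\alpha,\alpha_\star\rangle^2=\mathbb E_{\mathbb Q}\big\langle\hat\alpha\hat\alpha^T,\mathbb E_{\alpha,\theta}[\Lambda_M\alpha\alpha^T]\big\rangle\le\big(\mathbb E[s^2(1-\omega st)^{-N}]\big)^{1/2}.$$

Applying Cauchy–Schwarz to the logarithmic series,

$$-N\log(1-\omega st)\le N\omega\sum_{j\ge1}\frac{|st|^j}j\le N\omega\sqrt{\log\frac1{1-s^2}\log\frac1{1-t^2}}=2\kappa\sqrt{\xi_1\xi_2}\le\kappa(\xi_1+\xi_2).$$

Moreover, $s^2\le2\xi_1/(h-1)$. The claim follows from (A.1).

For $\sigma=0$, let $\sigma\downarrow0$. By dominated convergence, the bound holds for continuous estimators with values in the unit ball. These are dense in $L^1$ among all such estimators under the noiseless data law. ∎

## C Proof of Theorem 4

The map $q\mapsto q/\Psi(q)$ is continuous and nondecreasing. It fixes $q_\star$ and exceeds $q$ for $q<q_\star$. Since $q_c<q_0\le q_\star$, we get $q_k\uparrow q_\star$.

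**Step 1: Gaussian conditioning.** Let $A$ be the $N\times(hp+1)$ standard Gaussian matrix with rows $(X_i,z_i)$. Put $d_k=(M_\star-M_k,\sigma)$, so that $Ad_k=y-\mathcal X(M_k)$. Apply Gram–Schmidt to $d_0,d_1,\dots$ to obtain $\phi_0,\phi_1,\dots$, and to $r_0,r_1,\dots$ to obtain $\psi_0,\psi_1,\dots$. At a linear dependence, choose a new orthonormal vector by a fixed measurable rule.

Reveal $A\phi_0,A^T\psi_0,A\phi_1,A^T\psi_1,\dots$ in this order. Each query is determined by the earlier answers. Given these answers, the block of $A$ orthogonal to all earlier queries is still standard Gaussian.

Define $g_j$ from $A\phi_j$ by replacing its coordinates along $\psi_i$, $i<j$, with fresh standard normal variables. Define $G_i$ from $A^T\psi_i$ by doing the same along $\phi_j$, $j\le i$. Then all $g_j$ and $G_i$ are independent standard Gaussian vectors, and

$$\psi_i^TA\phi_j=\begin{cases}\langle g_j,\psi_i\rangle,&i\ge j,\\\langle G_i,\phi_j\rangle,&i<j.\end{cases}$$

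For fixed $k$, the finitely many replacement variables are $O_P(1)$. Expanding $d_k$ and $r_k$ in their bases therefore gives, with errors in Euclidean norm,

$$Ad_k=\sum_{j\le k}\langle d_k,\phi_j\rangle g_j+\sum_{i<k}\langle G_i,d_k\rangle\psi_i+O_P(\|d_k\|),\tag{C.1}$$

$$A^Tr_k=\sum_{i\le k}\langle r_k,\psi_i\rangle G_i+\sum_{j\le k}\langle g_j,r_k\rangle\phi_j+O_P(\|r_k\|).\tag{C.2}$$

**Step 2: Induction.** We claim that

$$\|d_k\|^2\to1/q_k,\qquad r_k=\sum_{j\le k}\langle d_k,\phi_j\rangle g_j+o_P(\sqrt N).\tag{C.3}$$

This holds for $k=0$ because $r_0=Ad_0=\|d_0\|g_0$. Assume it for $k$. Since $\langle g_i,g_j\rangle/N\to\mathbf 1_{i=j}$,

$$\|r_k\|^2/N\to1/q_k,\qquad\langle g_j,r_k\rangle/N=\langle d_k,\phi_j\rangle+o_P(1).$$

The second sum in (C.2) is thus $Nd_k+o_P(N)$. Put $\gamma_i=\langle r_k,\psi_i\rangle/\|r_k\|$, and let $G_i'$ be the matrix part of $G_i$. Taking the matrix part of (C.2) gives

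$$M_k+N^{-1}\mathcal X^*(r_k)=M_\star+(q_kN)^{-1/2}\sum_{i\le k}\gamma_iG_i'+o_P(1)$$

in operator norm. Lemma 3 yields the three limits in the theorem, and hence $\|d_{k+1}\|^2\to1/q_{k+1}$. Since $\langle G_i,d_0\rangle=O_P(1)$, it also yields

$$\langle G_i,d_{k+1}\rangle=-\beta(q_k)\langle r_k,\psi_i\rangle+o_P(\sqrt N),\qquad i\le k.$$

So the second sum in (C.1) at step $k+1$ is $-\beta(q_k)r_k+o_P(\sqrt N)$. It cancels the last term of $r_{k+1}=Ad_{k+1}+\beta(q_k)r_k$, which proves (C.3) for $k+1$. ∎

For later use, (C.3) implies

$$N^{-1/2}\|y-\mathcal X(M_{k+1})\|=\|d_{k+1}-\beta(q_k)d_k\|+o_P(1).\tag{C.4}$$

## D Proof of Theorem 2

Extend the data to an infinite sequence. Let $B_n$ be the Bayes risk for $\mathcal L$ from $n$ samples. Let $H_n$ be the differential entropy of $(y_1,\dots,y_n)$ given the features. For $0<\nu<\nu_{\max}$, define

$$q(\nu)=\Psi^{-1}(\nu),\qquad V(\nu)=\sigma^2+1-m(q(\nu))=\frac\nu{q(\nu)},\qquad J(\nu)=\int_0^\nu\log(2\pi eV(x))\,dx.$$

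The functions $a,b$ are unchanged when $q,\bar h,\bar p$ are multiplied by a common factor. With $\lfloor\nu N\rfloor$ samples, Theorem 4 therefore approaches the correlations $a(q(\nu))$ and $b(q(\nu))$. Using the zero estimator at or below the threshold, we obtain

$$\limsup_{N\to\infty}\big(\sigma^2+B_{\lfloor\nu N\rfloor}\big)\le V(\nu).\tag{D.1}$$

### D.1 The entropy of the labels

**Lemma 4.** We have

$$\limsup_{\nu\uparrow\nu_{\max}}\ \limsup_{N\to\infty}\Big[J(\nu)-\frac2NH_{\lfloor\nu N\rfloor}\Big]\le0.$$

*Proof.* Write $n=\lfloor\nu N\rfloor$ and evaluate $a,b,m,\beta$ at $q=q(\nu)$. By (A.3),

$$-\nu\,d\log V=q\,dm=\frac{\bar ha}{1-a}\,da+\frac{\bar pb}{1-b}\,db.$$

Integration by parts gives

$$J(\nu)=\nu\log(2\pi eV)-\beta-\bar h\log(1-a)-\bar p\log(1-b).\tag{D.2}$$

*Case $\sigma>0$.* Here $H_n=\frac n2\log(2\pi e\sigma^2)+I_n$, where $I_n$ is the mutual information between $(\alpha_\star,\theta_\star)$ and the data. For large $\nu$, Theorem 4 gives estimators whose squared correlations exceed $a-\varepsilon$ and $b-\varepsilon$ with probability tending to one. If the signal were independent of the data, Lemma 1 would bound this probability by

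$$(1-a+\varepsilon)^{(h-1)/2}(1-b+\varepsilon)^{(p-1)/2}.$$

Using (A.2) and letting $\varepsilon\to0$,

$$\liminf2I_n/N\ge-\bar h\log(1-a)-\bar p\log(1-b).$$

The inner limit in the lemma is therefore at most

$$\nu\log\frac V{\sigma^2}-\beta\le\frac V{\sigma^2}\,q(1-m)-\beta=\frac V{\sigma^2}\Big(\beta+\frac{q_c^2}q\Big)-\beta.$$

This tends to zero as $\nu\to\infty$, because $q\to\infty$, $V\to\sigma^2$ and $\beta\le\bar h+\bar p$.

*Case $\sigma=0$.* Put $\lambda=(h-1)/(h+p-2)$ and $S_\lambda=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$. The weighted AM–GM inequality gives

$$\|M-M'\|^2=2(1-st)\ge(1-s^2)+(1-t^2)\ge e^{S_\lambda}(1-s^2)^\lambda(1-t^2)^{1-\lambda}.$$

For $n<h+p-2$, (A.1) then yields

$$\mathbb E(2\pi\|M-M'\|^2)^{-n/2}\le(2\pi e^{S_\lambda})^{-n/2}\Big(1-\frac n{h+p-2}\Big)^{-2}.\tag{D.3}$$

The characteristic function $\hat f$ of the labels given the features satisfies $\mathbb E|\hat f(w)|^2=\mathbb E\exp(-\|w\|^2\|M-M'\|^2/2)$. By Plancherel's theorem, the labels have a conditional density $f$, and $\mathbb E\int f^2$ equals the left side of (D.3). Jensen's inequality gives $H_n\ge-\log\mathbb E\int f^2$. Consequently,

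$$\liminf2H_n/N\ge\nu\big(\log2\pi+S_{\bar h/\nu_{\max}}\big).\tag{D.4}$$

Substituting $V=\nu/q$ into (D.2) gives

$$J(\nu)=\nu\log(2\pi e\nu)-\beta-\bar h\log[q(1-a)]-\bar p\log[q(1-b)]+(\nu_{\max}-\nu)\log q.$$

As $\nu\uparrow\nu_{\max}$, we have $q\to\infty$, $\beta\to\nu_{\max}$, $q(1-a)\to\bar h$ and $q(1-b)\to\bar p$. Also $\nu_{\max}-\nu=O(1/q)$ by (A.4). Thus

$$J(\nu)\to\nu_{\max}\log(2\pi\nu_{\max})-\bar h\log\bar h-\bar p\log\bar p,$$

which is also the limit of the right side of (D.4). ∎

### D.2 Finalizing the proof of Theorem 2

**Step 1: Expected risk.** We first show that every list with $\log\ell=o(N)$ obeys

$$\liminf\mathbb E\min_j\mathcal L(\hat M^{(j)})\ge1-m_\star.\tag{D.5}$$

Otherwise, along a subsequence, $\sigma^2+\mathbb E\min_j\mathcal L(\hat M^{(j)})\le V_0$ for some $0<V_0<V(1)$. Let $j_\star$ be the first minimizing index. It depends only on $M_\star$ and the first $N$ samples.

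Take $1<\nu<\nu_{\max}$ and $n=\lfloor\nu N\rfloor$. Let $\mathsf H$ denote differential entropy given the features. Conditioning on $j_\star$ lowers entropy by at most $\log\ell$, so

$$H_n\le\log\ell+\sum_{i<N}\mathsf H(y_{i+1}\mid y_{\le i})+\sum_{N\le i<n}\mathsf H(y_{i+1}\mid y_{\le i},j_\star).$$

Predict $y_{i+1}$ using the posterior mean from $i$ samples. Since the Gaussian maximizes entropy for a given second moment, each summand is at most $\frac12\log(2\pi e(\sigma^2+B_i))$. For $i\ge N$, we may instead predict with $\hat M^{(j_\star)}$, which gives the bound $\frac12\log(2\pi eV_0)$.

These bounds are uniformly bounded above. By (D.1) and the reverse Fatou lemma, along the subsequence,

$$\limsup\frac{2H_n}N\le J(\nu)-\int_1^\nu\Big(\log\frac{V(x)}{V_0}\Big)_+dx.$$

The integral is positive by continuity of $V$, and it is nondecreasing in $\nu$. This contradicts Lemma 4.

**Step 2: Risk in probability.** Above the threshold, add $M_{k+1}$ to the list. Its risk is bounded and converges to $1-m(q_k)$. Applying (D.5) to the enlarged list gives

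$$\varepsilon\limsup\mathbb P\Big(\min_j\mathcal L(\hat M^{(j)})<1-m_\star-\varepsilon\Big)\le m_\star-m(q_k).$$

Let $k\to\infty$. At or below the threshold, add the zero matrix instead.

**Step 3: Correlation.** Above the threshold, choose $k$ with $c^2:=(a_\star+\varepsilon)b(q_k)>m_\star$. Consider the $2\ell$ estimators $\pm c\,\hat\alpha^{(j)}v_k^T$. If some $\rho^2(\hat\alpha^{(j)})$ exceeds $a_\star+\varepsilon$, one of them has risk at most $1-c^2+o_P(1)$. By Step 2, this event has vanishing probability.

At or below the threshold, regard the estimators as functions of $\lfloor\nu N\rfloor$ samples, where $\nu$ slightly exceeds $\Psi(q_c)\ge1$. The case just proved bounds their squared correlations by $a(q(\nu))+o_P(1)$. Let $\nu\downarrow\Psi(q_c)$. ∎

## E Proof of Theorem 5

Set $R_\star=\sqrt{m_\star}\in(0,1)$. Write a feasible pair as $(u,Rv)$ with unit vectors $u,v$. In this section, $s=\langle u,\alpha_\star\rangle$ and $t=\langle v,\theta_\star\rangle$. On $[0,R_\star]\times[-1,1]^2$, define

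$$F(R,s,t)=\sqrt{\sigma^2+1+R^2-2Rst}-R\Big(\sqrt{\bar h(1-s^2)}+\sqrt{\bar p(1-t^2)}\Big).$$

### E.1 The scalar problem

**Lemma 5.** The only minimizers of $F$ have $R=R_\star$ and $(s,t)=\pm(\sqrt{a_\star},\sqrt{b_\star})$. The minimum is $F_\star=(1-\beta_\star)/\sqrt{q_\star}>0$.

*Proof.* Consider a minimizer. We have $R>0$, because $F(0,\cdot,\cdot)$ is constant and $\partial_RF(0,0,0)<0$. The first radicand is at least $(1-R_\star)^2$, while the other square roots have infinite slope at the boundary. Hence $|s|,|t|<1$. Put $q=1/(\sigma^2+1+R^2-2Rst)$. Stationarity in $(s,t)$ reads

$$\sqrt q\,t=\frac{\sqrt{\bar h}\,s}{\sqrt{1-s^2}},\qquad\sqrt q\,s=\frac{\sqrt{\bar p}\,t}{\sqrt{1-t^2}}.$$

Thus either $s=t=0$ or $st>0$.

If $s=t=0$, the Hessian in $(s,t)$ has determinant $R^2(q_c-q)$, so $q\le q_c$. Then $\partial_RF=\sqrt qR-\sqrt{\bar h}-\sqrt{\bar p}<0$.

If $st>0$, multiplying the two equations gives $q>q_c$. Squaring them gives the nonsingular linear system

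$$q(s^{-2}-1)=\bar ht^{-2},\qquad q(t^{-2}-1)=\bar ps^{-2}$$

in $(s^{-2},t^{-2})$. By (A.3), its solution is $s^2=a(q)$, $t^2=b(q)$. Moreover, $\partial_RF=\sqrt q\,(R+st-s/t-t/s)<0$.

In both cases, $R=R_\star$ and $st=\sqrt{m(q)}$. The definition of $q$ becomes

$$1=q\big(\sigma^2+(1-R_\star)^2\big)+2R_\star\big(q-q\sqrt{m(q)}\big).\tag{E.1}$$

The value $q_\star$ solves (E.1). To show uniqueness, let $q>q_c$ and $P=(q+\bar h)(q+\bar p)$. Then $q\sqrt m=(q^2-q_c^2)/\sqrt P$. Using $P'\ge2\sqrt P$ and $\sqrt P\ge q+q_c$,

$$(q\sqrt m)'\le\frac{2q}{\sqrt P}-\frac{q^2-q_c^2}P=1-\frac{(\sqrt P-q)^2-q_c^2}P\le1.$$

For $q\le q_c$, we have $m=0$. The right side of (E.1) is therefore strictly increasing, so $q=q_\star$. Finally, (A.3) gives the value $F_\star$, and (A.4) gives $\beta_\star<1$. ∎

### E.2 Finalizing the proof of Theorem 5

**Step 1: A lower bound on the training error.** We use Gordon's inequality in the form of [20, Theorem 3(i)], which needs no convexity. For standard Gaussian $A$, independent standard Gaussian vectors $g,G$, a compact set $\mathcal S$ and any $c$,

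$$\mathbb P\Big(\min_{d\in\mathcal S}\|Ad\|<c\Big)\le2\,\mathbb P\Big(\min_{d\in\mathcal S}\{\|g\|\|d\|+\langle G,d\rangle\}\le c\Big).$$

Apply it with $A$ from Appendix C and $d=(M_\star-Ruv^T,\sigma)$. Then $\|d\|^2=\sigma^2+1+R^2-2Rst$. If $G'$ is the matrix part of $G$, then $\langle G,d\rangle=O_P(1)-R\,u^TG'v$.

Unit vectors satisfy $\|uv^T-\tilde u\tilde v^T\|^2\le\|u-\tilde u\|^2+\|v-\tilde v\|^2$. For fixed overlaps $(s,t)$, the Sudakov–Fernique inequality and Gaussian concentration therefore give

$$\sup u^TG'v\le\sqrt{h(1-s^2)}+\sqrt{p(1-t^2)}+o_P(\sqrt N).$$

This bound is uniform in $(s,t)$, by a finite net of $(\arccos s,\arccos t)$ and $\|G'\|_{\rm op}=O_P(\sqrt N)$. Hence, for each fixed nonempty closed set $\mathcal K$ of triples,

$$\min_{(R,s,t)\in\mathcal K}N^{-1/2}\|y-\mathcal X(Ruv^T)\|\ge\min_{\mathcal K}F-o_P(1).\tag{E.2}$$

The minimum on the left is over all feasible pairs whose triple lies in $\mathcal K$.

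**Step 2: A matching feasible point.** The parallelogram identity gives

$$\|M_{k+1}-M_k\|^2=2\mathcal L(M_k)+2\mathcal L(M_{k+1})-4\mathcal L\Big(\frac{M_k+M_{k+1}}2\Big).$$

Apply Theorem 4 to the first two terms and (D.5) to the third. We obtain

$$\limsup_N\mathbb E\|d_{k+1}-d_k\|^2\le\frac2{q_k}+\frac2{q_{k+1}}-\frac4{q_\star},$$

which vanishes as $k\to\infty$. By rotational equivariance of (5.1), this holds for every fixed signal as well as under the prior.

The matrix $M_{k+1}$ is feasible because $m(q_k)\le m_\star$. By (C.4), its root mean squared training error is at most

$$\frac{1-\beta(q_k)}{\sqrt{q_k}}+\|d_{k+1}-d_k\|+o_P(1).$$

Use Markov's inequality, letting $N\to\infty$ and then $k\to\infty$. The smallest root mean squared error in (ERM) is thus at most $F_\star+o_P(1)$.

**Step 3: Localization.** Taking $\mathcal K$ to be the whole domain in (E.2) now identifies the minimum value. Next let $\mathcal K$ be the complement of a small open neighborhood of the two minimizers in Lemma 5. Then $\min_{\mathcal K}F>F_\star$, so with probability tending to one no solution of (ERM) has its triple in $\mathcal K$. Therefore $\rho^2=s^2\to a_\star$ and $\mathcal L=1+R^2-2Rst\to1-m_\star$. ∎

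## F Proof of Theorem 3

Keep the notation $B_n,H_n$, and let $A_n$ be the supremum of $\mathbb E\rho^2$ over estimators using $n$ samples. For fixed $x>0$, put $n=n(x)=\lfloor\sqrt{xhp}/\omega\rfloor$, so that $h\ll n\ll p$. Work along an arbitrary subsequence and set $A(x)=\liminf A_{n(x)}$.

**Step 1: The spectral estimator.** The components of the $X_i$ orthogonal to $M_\star$ are independent of the labels. Adding and subtracting a standard normal component along $M_\star$, we can write

$$Y:=\frac1{\|y\|}\sum_{i\le n}y_iX_i=cM_\star+G,\qquad\mathbb E(c-\sqrt{\omega n})^2=O(1),$$

where $G$ is standard Gaussian and independent of the signal. Since $\|G\theta_\star\|=O_P(\sqrt h)$, in operator norm

$$\frac{YY^T-pI}{\sqrt{hp}}=\sqrt x\,\alpha_\star\alpha_\star^T+\frac{GG^T-pI}{\sqrt{hp}}+o_P(1).$$

The second matrix on the right is orthogonally invariant, and its spectral law converges to the semicircle law [22]. Its extreme eigenvalues converge to $\pm2$, because the singular values of $G$ are within $\sqrt h+O_P(1)$ of $\sqrt p$. For such a matrix and $x>1$, [11] shows that the spike creates an isolated top eigenvalue whose eigenvector has squared correlation tending to $1-1/x$. Thus

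$$A(x)\ge(1-1/x)_+.\tag{F.1}$$

Let $I_n'$ be the mutual information between $\alpha_\star$ and the data. For $x>1$, Lemma 1 and (A.2) give

$$\liminf2I_n'/h\ge\log x.\tag{F.2}$$

**Step 2: Correlation improves prediction.** Take any $\hat\alpha$ and let $\mu=\mathbb E\rho^2(\hat\alpha)$. Uniformly over estimators,

$$\mathbb E\langle\hat\alpha\hat\alpha^TY,M_\star\rangle=\sqrt{\omega n}\,\mu+O(\sqrt h),\qquad\mathbb E\|\hat\alpha\hat\alpha^TY\|^2\le\mathbb E\|Y\|_{\rm op}^2=(1+o(1))p.$$

The estimator $(\mu\sqrt{\omega n}/p)\,\hat\alpha\hat\alpha^TY$ therefore shows that

$$1-B_n\ge\frac{\omega n}p\big(A_n^2-o(1)\big).$$

Put $D_n=\frac n2\log(2\pi e/\omega)-H_n$. The chain rule and the Gaussian entropy bound give

$$D_n\ge-\frac12\sum_{i<n}\log\big(1-\omega(1-B_i)\big)\ge\frac\omega2\sum_{i<n}(1-B_i).$$

Change variables to $w=\omega^2i^2/(hp)$ and apply Fatou's lemma to obtain

$$\liminf\frac{4D_{n(x)}}h\ge\int_0^xA(w)^2\,dw.\tag{F.3}$$

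**Step 3: Entropy with a known architecture.** Let $H_n'=H_n-I_n'$ be the entropy of the labels given the features and $\alpha_\star$. Let $\Phi$ have rows $\alpha_\star^TX_i$, and put $K=\Phi\Phi^T/p$. Conditionally, $y$ has the law of $K^{1/2}\zeta+\sigma z$, where $\zeta$ consists of $n$ coordinates of a uniform point on the sphere of radius $\sqrt p$ in $\mathbb R^p$.

For $n=o(p)$, the density of $\zeta$ is at most a constant times the standard Gaussian density [23]. By data processing, the conditional law of $y$ has relative entropy $O(1)$ from $\mathcal N(0,K+\sigma^2I)$. The two laws have the same covariance, so

$$\frac n2\log\frac{2\pi e}\omega-H_n'\le-\frac12\mathbb E\log\det\big(I+\omega(K-I)\big)+O(1).$$

For $\lambda>0$ and $\delta=\lambda-1$,

$$\omega\delta-\log(1+\omega\delta)\le\frac{\omega^2\delta^2}{2\min(1,\lambda)}\le\frac{\omega^2}2\big(\lambda-2+\lambda^{-1}+|\delta|^3\big).$$

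Sum this over the eigenvalues of $K$, and use the standard Wishart estimates

$$\mathbb E\operatorname{tr}K=n,\qquad\mathbb E\operatorname{tr}K^{-1}=\frac{np}{p-n-1},\qquad\mathbb E\|K-I\|_{\rm op}^3=O\big((n/p)^{3/2}\big).$$

We get

$$D_n+I_n'\le(1+o(1))\frac{\omega^2n^2}{4p}+O(1)=\frac h4\big(x+o(1)\big).\tag{F.4}$$

**Step 4: Comparing areas.** Combining (F.2)–(F.4), for $x>1$,

$$\int_0^xA(w)^2\,dw\le x-2\log x=\int_0^x(1-1/w)_+^2\,dw+\frac1x.$$

Let $x\to\infty$. By (F.1), $A(w)=(1-1/w)_+$ for almost every $w$.

Suppose $A_N\ge(1-1/x_0)_++\varepsilon$ along some subsequence. Since $A_n$ is nondecreasing in $n$, along that subsequence $A(w)\ge(1-1/x_0)_++\varepsilon$ for all $w>x_0$. This is a contradiction, so $\limsup A_N\le(1-1/x_0)_+$. Step 1, applied with $n=N$, shows that the spectral estimator attains the limit. ∎
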